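# Exact Error Exponents for Transduction and Induction and Application to Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

An inductive learner commits to a rule before it sees the test points, whereas a *transductive* learner sees them first. In binary classification the two have minimax errors of the same order, which is commonly read as saying that the test points are of no use without assumptions on the data. We show that they can square the probability of failure, and we determine exactly when they help. For every class of finite VC dimension, in the realizable case, we find the optimal exponent of the probability of a given test error, both for transduction and for induction. The result holds in both of Vapnik's settings and for any ratio of training to test size. If the class has finite star number, the two exponents coincide. Otherwise transduction is strictly better beyond a sharp confidence threshold, which is given by a *local growth function* of the class. For linear classifiers in $\mathbb R^D$, $D\ge2$, with small error $\varepsilon$ and confidence $1-\delta$, the threshold is $\delta=\varepsilon^{\lfloor D/2\rfloor}$. The main tool is an entropy inequality for sampling without replacement, which yields a PAC-Bayesian bound with twice the usual exponent.

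## 1. Introduction

In *inductive* learning a rule is inferred from labeled examples and is applied to test points afterwards. In *transductive* learning the test points are available during training, and only their labels are required. Vapnik (1998) argued that the second task should be the easier one. Derbeko, El-Yaniv, and Meir (2004) derived explicit transductive bounds from priors that depend on the unlabeled points, and singled out the precise relation between the two tasks as the main open problem. They also asked whether Vapnik's i.i.d. setting admits tighter results than his setting with an arbitrary sample.

For binary classification, later work gave a negative answer up to constant factors. Suppose that the labels come from a class of VC dimension $d$, and that there are $m$ training points and at least as many test points. The optimal error at confidence $1-\delta$ is then of order $(d+\ln(1/\delta))/m$ for both tasks (Hanneke, 2016a; Tolstikhin & Lopez-Paz, 2016; Yang, 2023). Even knowledge of the marginal distribution does not change the minimax rate (Göpfert et al., 2019; Asilis et al., 2025). Large gains are known for restricted families of marginals, or when marginals are compared one at a time (Darnstädt, Simon, & Szörényi, 2013; Golovnev, Pál, & Szörényi, 2019; Dughmi & Pour, 2026). However, the constants hidden in the distribution-free results sit in the exponent of the failure probability. These results therefore leave open whether transduction can be exponentially more reliable than induction.

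In this paper we settle this question for each VC class separately. The answer is simplest when the test set is much larger than the training set and the tolerated error $\varepsilon$ is small. Up to factors $e^{o(m\varepsilon)}$, the optimal probability that the test error reaches $\varepsilon$ is as follows.

| | Induction | Transduction |
|---|---|---|
| Finite star number | $e^{-2m\varepsilon}$ | $e^{-2m\varepsilon}$ |
| Infinite star number | $e^{-m\varepsilon}$ | $\min\{e^{-m\varepsilon},\ \Gamma(m)\,e^{-2m\varepsilon}\}$ |

The star number is the parameter that governs active learning (Hanneke & Yang, 2015). The function $\Gamma(m)$ counts the labelings of $m$ points that fit in one Hamming ball of radius $d$. It can be much smaller than the usual growth function. In terms of labels, the gain is a factor of up to two for small $\varepsilon$, and it is unbounded as $\varepsilon$ approaches $1/2$.

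The closest earlier results also involve a factor of two. Kääriäinen (2005) proposed using unlabeled data to choose a center of the set of consistent hypotheses. For thresholds on the line with a known continuous marginal, Ben-David, Lu, and Pál (2008) showed that about $\ln(1/\delta)/(2\varepsilon)$ labels are necessary and sufficient, which is half of their bound for a supervised rule. Thresholds have finite star number, so by our result an inductive Gibbs classifier obtains the same saving. In the second row of the table, no inductive algorithm obtains it.

Our transductive algorithm follows the idea of Derbeko et al. (2004) of building a prior from the unlabeled sample. Their analysis uses a union bound, which charges an error on $k$ points to the event that the training set misses those $k$ points. A learner that hedges between the consistent hypotheses errs on $k$ points only if about $2k$ points are missed. The difficulty is that the missed region may involve many hypotheses, and a union bound over such regions is too expensive. We show that a sufficiently large part of the region can be described at essentially the cost of *one* hypothesis. We then show that every class contains a configuration on which this cost must be paid.

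## 2. Problem Setup and Main Result

### 2.1 Problem Setup

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $\{0,1\}$, with at least three members and finite VC dimension $d$. Labels are given by an unknown target $h\in\mathcal H$. There are $m$ training points and $u$ test points. We write $n=m+u$ and $[n]=\{1,\dots,n\}$, and we consider the two protocols of Vapnik (1998, Chap. 8).

***Setting 1***:

(i) An arbitrary *full sample* $x_1,\dots,x_n$ is fixed. Repetitions are allowed.

(ii) A set $S\subseteq[n]$ of size $m$ is chosen uniformly at random, and the labels $h(x_i)$, $i\in S$, are revealed.

(iii) The learner outputs $q_i\in[0,1]$ for each $i\notin S$. Its number of errors is
$$V=\sum_{i\notin S}|q_i-h(x_i)|.$$

***Setting 2***: The full sample is drawn i.i.d. from an unknown distribution $P$, and steps (ii) and (iii) follow.

Thus $V/u$ is the test risk of the Gibbs classifier that predicts 1 with probability $q_i$. A *transductive* algorithm sees the whole full sample. An *inductive* algorithm maps the labeled training points to a function $q:\mathcal X\to[0,1]$, and sets $q_i=q(x_i)$. Both may be randomized and may depend on $\mathcal H$, $m$, $u$ and an integer $k$.

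For Setting $\sigma\in\{1,2\}$ define the minimax failure probability
$$\delta^{\rm tr}_\sigma(m,u,k)=\inf\,\sup\,\Pr\{V\ge k\}.$$
The infimum is over transductive algorithms. The supremum is over targets and full samples, or over targets and distributions. Define $\delta^{\rm ind}_\sigma$ in the same way for inductive algorithms. To avoid questions of measurability we let $P$ range over finitely supported distributions. Our upper bounds hold for any $P$ for which the probability is defined.

Clearly $\delta_\sigma^{\rm tr}\le\delta_\sigma^{\rm ind}$. Conditioning on the full sample gives $\delta_2^{\rm tr}\le\delta_1^{\rm tr}$ and $\delta_2^{\rm ind}\le\delta_1^{\rm ind}$. We therefore prove upper bounds in Setting 1 and lower bounds in Setting 2.

### 2.2 The Hypergeometric Exponent

For real $0\le z\le u$ let
$$\tau(z)=\tau_{m,u}(z)=\sum_{i=1}^m-\ln\Big(1-\frac z{u+i}\Big).$$
For integer $z$, the probability that $S$ misses $z$ given indices is
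$$e^{-\tau(z)}=\binom{n-z}{m}\Big/\binom nm=\prod_{i=0}^{z-1}\frac{u-i}{n-i}.\tag{1}$$
This is the hypergeometric probability that appears in Vapnik's bound when the training error is zero. The function $\tau$ is increasing and convex. Its summands decrease with $i$, so
$$\tau_{a,u}(z)\ge\frac am\,\tau_{m,u}(z)\qquad(a\le m).\tag{2}$$
A termwise comparison gives $z\tau'(z)\le\tau(z)/(1-z/u)$. Hence, for $c>0$,
$$\tau(z)\le\tau(z')\le(z'/z)^{1/c}\,\tau(z)\qquad(0<z\le z'\le(1-c)u).\tag{3}$$

### 2.3 The Main Result

**Definition 1** *The **local growth function** $\Gamma(N)$ is the largest number of distinct restrictions $h|_X$, $h\in\mathcal H$, within Hamming distance $d$ of a single labeling of $X$, over all $X\subseteq\mathcal X$ with $|X|\le N$.*

*The **star number** (Hanneke & Yang, 2015) is the supremum of all $s$ for which there are distinct points $x_1,\dots,x_s$ and $h_0,\dots,h_s\in\mathcal H$ such that, on these points, $h_i$ differs from $h_0$ exactly at $x_i$.*

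Note that $1\le\Gamma(N)\le(N+1)^d$. Related quantities are the shallow-cell complexity of computational geometry (Chan et al., 2012) and the local entropy of Zhivotovskiy and Hanneke (2018).

Call a sequence of triples $(m,u,k)$ *admissible* if, for some fixed $c>0$,
$$k\le(1/2-c)u,\qquad k\to\infty,\qquad\tau(k)\to\infty .$$
The ratio $u/m$ is unrestricted. Along such a sequence $m\to\infty$, because $\tau(k)\le m\ln2$. By (3), $\tau(2k)=O(\tau(k))$, and changing the argument $k$ or $2k$ by $o(k)$ changes $\tau$ by $o(\tau(k))$.

**Theorem 2** *Fix $\mathcal H$ and $\sigma\in\{1,2\}$. The following hold along every admissible sequence.*

*(a) If the star number is finite, then both $-\ln\delta^{\rm ind}_\sigma$ and $-\ln\delta^{\rm tr}_\sigma$ equal $\tau(2k)+o(\tau(k))$.*

*(b) If the star number is infinite, then*
$$-\ln\delta_\sigma^{\rm ind}=\tau(k)+o(\tau(k)),$$
$$-\ln\delta_\sigma^{\rm tr}=\max\{\tau(k),\ \tau(2k)-\ln\Gamma(m)\}+o(\tau(k)).$$

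In particular, the two settings have the same exponents for every class. The proof occupies Sections 3 to 5.

## 3. Counting and Entropy Inequalities

We use three classical facts about a class of VC dimension at most $d$.

- It induces at most $(N+1)^d$ labelings on $N$ points (Sauer, 1972).
- Among any $M$ of these labelings, at most $dM$ pairs differ at exactly one point (Haussler, Littlestone, & Warmuth, 1994).
- There is a prediction rule, invariant under reordering of its training sample, that makes at most $d$ leave-one-out errors on every sequence labeled by a member of the class. This is the one-inclusion rule of Haussler et al. (1994), with known labels repeated on known points.

### 3.1 The Local Growth Function

The next lemma shows that $\Gamma$ changes only polynomially when the number of points or the radius is changed. It uses the random sampling method of Clarkson and Shor (1989).

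**Lemma 3** *(a) If $N'\ge N\ge1$, then $\Gamma(N')\le(edN'/N)^d\,\Gamma(N)$.*

*(b) Let $b\ge1$. On any sequence of at most $N$ points, at most $2(2b^{d+1})^d\,\Gamma(N)$ of the labelings induced by $\mathcal H$ lie within Hamming distance $b$ of a given labeling.*

**Proof** Identify each labeling with the set on which it differs from the center of the ball.

(a) If $N<d$, use $\Gamma(N')\le(2N')^d$. Otherwise, a set of size at most $d$ is contained in a random $N$-subset of $N'$ points with probability at least $\binom Nd/\binom{N'}d\ge(N/(eN'))^d$. At most $\Gamma(N)$ of our sets are contained in any one $N$-subset.

(b) Keeping one copy of each point leaves the labelings distinct and does not increase distances. So let $\mathcal F$ be the family in question, on $N'\le N$ distinct points. We may assume $N'>d$.

By the second fact above, deleting a random one of $l$ points reduces the number of traces of $\mathcal F$ by a fraction of at most $d/l$ in expectation. A random $j$-subset therefore carries at least $|\mathcal F|\binom jd/\binom{N'}d$ traces on average. Now keep each point independently with probability $\rho=1/(2b^{d+1})$. Averaging over $j$, the expected number of traces is at least $\rho^d|\mathcal F|$. The expected number of traces of size greater than $d$ is at most $(b\rho)^{d+1}|\mathcal F|=\rho^d|\mathcal F|/2$. Hence $\Gamma(N)\ge\rho^d|\mathcal F|/2$. ∎

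### 3.2 An Entropy Inequality for Sampling without Replacement

We now identify a labeling with a set $A\subseteq[n]$, so that the learner observes $(S,A\cap S)$. We allow $S$ to depend on $A$. The following inequality says how far from uniform $S$ must be for the best prediction of $A$ to make $b$ errors on average. Here $H$ denotes Shannon entropy in nats.

**Theorem 4** *Let $\mathcal F$ be a family of subsets of $[n]$ of VC dimension at most $d$. Let $A\in\mathcal F$ and an $m$-subset $S$ of $[n]$ have any joint distribution. Put*
$$\alpha_x=\Pr\{x\in A\mid S,A\cap S\},\qquad b=\mathbf E\sum_{x\in[n]}\min\{\alpha_x,1-\alpha_x\}.$$
*Then for every integer $L\ge5$, with $\theta=1-2/\sqrt L$,*
$$\ln\binom nm-H(S\mid A)\ \ge\ \tau(2\theta b)-H(A)-2dL\,\mathbf E\ln(|A|+1).$$

**Proof** Given $(S,A\cap S)$, draw $A_1,\dots,A_L$ independently from the conditional law of $A$. Each pair $(A_i,S)$ is distributed as $(A,S)$. For nonempty $I\subseteq[L]$ define the cell
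$$Z_I=\{x:\ x\in A_i\text{ if and only if }i\in I\}.$$
The sets $A_i$ agree on $S$, so $Z_I\cap S=\emptyset$ whenever $I\ne[L]$. Order the sets $I$ by nonincreasing size, and let $e_I$ be the entropy of $Z_I$ conditioned on all earlier cells. Put $\eta=dL\,\mathbf E\ln(|A|+1)$.

The tuple $\mathcal Z_i=(Z_I)_{I\ni i}$ is determined by $A_i$ and the traces $A_l\cap A_i$, $l\in[L]$. Sauer's lemma gives $H(\mathcal Z_i\mid A_i)\le\eta$. By the chain rule, and because conditioning reduces entropy,
$$\sum_{I\ni i}e_I\le H(\mathcal Z_i)\le H(A)+\eta .$$
Averaging over $i$, as in the standard proof of Shearer's lemma (Chung et al., 1986), we obtain
$$\sum_I\frac{|I|}L\,e_I\le H(A)+\eta.\tag{4}$$

For $i,j\in[L]$ let $Y_{ij}$ be the union of the cells $Z_I$, $I\ne[L]$, for which $i\in I$ or $|I|\ge j$. The sets $I$ with $|I|\ge j$ form an initial segment of our order. Revealing $\mathcal Z_i$ and then the cells of this segment gives
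$$H(Y_{ij}\mid A_i)\le\eta+\sum_{I:\ |I|\ge j,\ i\notin I}e_I.$$
Since $S$ avoids $Y_{ij}$, we also have
$$H(S\mid A_i)\le H(Y_{ij}\mid A_i)+\mathbf E\ln\binom{n-|Y_{ij}|}m.$$
Together with (1), these two bounds yield
$$\ln\binom nm-H(S\mid A)\ \ge\ \mathbf E\,\tau(|Y_{ij}|)-\eta-\sum_{I:\ |I|\ge j,\ i\notin I}e_I.\tag{5}$$

We average (5) over a uniform $i$ and an independent $j$ with
$$\Pr\{j\le r\}=\min\{1,\ r/(L-r)\},\qquad 1\le r<L.$$
For $|I|=r<L$, the probability that $i\notin I$ and $j\le r$ is $\min\{r,L-r\}/L$. This has two consequences. First, by (4), the average of the last sum in (5) is at most $H(A)+\eta$. Second, the cell $Z_I$ is included in $Y_{ij}$ with probability
$$\frac rL+\frac{\min\{r,L-r\}}L\ \ge\ \frac{2\min\{r,L-r\}}L.$$
Let $f_x$ be the fraction of the sets $A_l$ that contain $x$. As $\tau$ is convex and increasing, we conclude that
$$\ln\binom nm-H(S\mid A)\ \ge\ \tau\Big(2\,\mathbf E\sum_x\min\{f_x,1-f_x\}\Big)-H(A)-2\eta .$$

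It remains to show that the mean $f$ of $L$ independent Bernoulli$(\alpha)$ variables satisfies $\mathbf E\min\{f,1-f\}\ge\theta\min\{\alpha,1-\alpha\}$. By symmetry assume $\alpha\le1/2$, and write $\min\{f,1-f\}=f-2(f-1/2)_+$. If $\alpha\ge1/4$, then
$$\mathbf E(f-1/2)_+\le\tfrac12\mathbf E|f-\alpha|\le\tfrac12\sqrt{\alpha/L}\le\alpha/\sqrt L.$$
If $\alpha<1/4$, then $(f-1/2)_+\le(f-\alpha-1/4)_+\le(f-\alpha)^2$, whose mean is at most $\alpha/L$. The claim follows in both cases. ∎

**Remark 5** *The coefficient of $H(A)$ is 1, although $L$ hypotheses were used. Describing all of them would give a coefficient of order $L$. The coefficient 1 is what locates the threshold in Theorem 2.*

## 4. Error Bounds

Throughout this section we work in Setting 1.

### 4.1 Bounds for Inductive Learning

We first need a conversion of leave-one-out bounds into tail bounds that preserves the exponent. Training on prefixes, and analyzing them both forward and backward, follows Aden-Ali et al. (2023). We avoid the loss of a constant factor by conditioning on the order of the sample.

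A rule may abstain. We say that it *fails* at a point if it does not output the correct label there.

**Lemma 6** *Suppose that a rule, invariant under reordering of its training sample, has at most $s\ge1$ leave-one-out failures on every sequence labeled by a member of $\mathcal H$. Let $s\le j<m$, $a=m-j$ and $0\le z\le u$. From the training sample alone one can choose a random mixture of instances of this rule, trained on subsamples, whose weighted number $W$ of test failures satisfies*
$$\mathbf E\exp\{\tau_{a,u}(z)+\tau'_{a,u}(z)(W-z)\}\le(em/j)^s.$$

**Proof** Call an ordering of $S$ *good* if each of its last $a$ points is labeled correctly by the rule trained on all the preceding points. Reveal a uniform ordering from its end. Given the set of the first $l$ indices, the $l$-th is uniform among them, so it causes a failure with probability at most $s/l$. For every $S$, the fraction of good orderings is therefore at least
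$$\prod_{l=j+1}^m\Big(1-\frac sl\Big)=\binom js\Big/\binom ms\ge\Big(\frac j{em}\Big)^s.\tag{6}$$
The algorithm picks a uniformly random good ordering. For $1\le i\le a$ let $f_i$ be the rule trained on the first $m-i$ points. The mixture gives $f_i$ a weight proportional to $1/(u+i-z)$. Note that these numbers sum to $\tau'_{a,u}(z)$.

For the analysis, first let the ordering be uniform among all orderings, so that the training indices are drawn one at a time without replacement. When $f_i$ is formed, $u+i$ indices remain. Let $E_i$ be the number of them at which $f_i$ fails. The next draw is labeled correctly with conditional probability $1-E_i/(u+i)$. Hence
$$\mathbf E\Big[\mathbf 1\{\text{good}\}\prod_{i=1}^a\Big(1-\frac{E_i}{u+i}\Big)^{-1}\Big]\le1,$$
where the integrand is zero if the ordering is not good. The number $W_i$ of test failures of $f_i$ is at most $E_i$. By (6), under the algorithm's choice of ordering,
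$$\mathbf E\exp\Big\{\sum_{i=1}^a-\ln\Big(1-\frac{W_i}{u+i}\Big)\Big\}\le(em/j)^s.$$
Each summand is convex in $W_i$. Bounding it below by its tangent at $z$ gives the claim. ∎

**Corollary 7** *Along an admissible sequence, $-\ln\delta_1^{\rm ind}\ge\tau(k)-o(\tau(k))$. If the star number is finite, then $-\ln\delta_1^{\rm ind}\ge\tau(2k)-o(\tau(k))$.*

**Proof** Fix a small $\gamma>0$ and take $j=\lceil\gamma m\rceil$. For large $m$, Lemma 6, Markov's inequality and (2) give
$$\Pr\{W\ge z\}\le(e/\gamma)^s\,e^{-(1-2\gamma)\tau(z)}.$$
For the first claim, use the one-inclusion rule with $s=d$ and $z=k$.

For the second, use the rule that predicts when all consistent hypotheses agree and abstains otherwise (see El-Yaniv & Wiener, 2010; Hanneke, 2016b). The points at which it abstains when they are left out form a star centered at the target. So we may take $s$ to be the star number. This rule never outputs a wrong label. Replacing each abstention by $1/2$ gives $V=W/2$, and we take $z=2k$.

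In both cases $\gamma$ is arbitrary. ∎

### 4.2 A PAC-Bayesian Bound with a Doubled Exponent

Fix the full sample and a reference labeling $g$ of it. Represent each hypothesis by the set $A\subseteq[n]$ on which it differs from $g$. The resulting family $\mathcal F$ has VC dimension at most $d$. Predicting the target is equivalent to predicting the indicator of its set $A$, with the same value of $V$.

**Theorem 8** *Let $\mathbf p$ be a positive prior on $\mathcal F$ with total mass at most one, which may depend on the full sample. Let $L\ge5$, $\theta=1-2/\sqrt L$ and $0\le z\le u$. There is a transductive algorithm such that, for every target $A\in\mathcal F$,*
$$\mathbf E\exp\{\tau(z)+\tau'(z)(2\theta V-z)\}\le\frac{(|A|+1)^{2dL}}{\mathbf p(A)}.$$

**Proof** Write $\psi(v)=\tau(z)+\tau'(z)(2\theta v-z)$ and $w(A)=\mathbf p(A)(|A|+1)^{-2dL}$. An algorithm is a finite table $q$ of numbers $q_x(O)\in[0,1]$, one for each observation $O=(S,A\cap S)$ and each $x\notin S$. For each $A$, the quantity $w(A)\,\mathbf E_S\,e^{\psi(V)}$ is a continuous convex function of $q$. By the minimax theorem (Sion, 1958), it suffices to show for every distribution $\pi$ on $\mathcal F$ that
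$$\Phi=\min_q\sum_A\pi(A)\,w(A)\,\mathbf E_S\,e^{\psi(V)}\le1.$$

Fix a minimizer $q$ and define the probability distribution
$$\mu(A,S)=\frac{\pi(A)\,w(A)\,e^{\psi(V)}}{\Phi\binom nm}.\tag{7}$$
In the rest of the proof, expectations, entropies and the quantities $\alpha_x$ and $b$ of Theorem 4 refer to $\mu$.

The partial derivative of the objective with respect to $q_x(O)$ is a positive multiple of $\mu(O)(1-2\alpha_x)$. So whenever $\mu(O)>0$, we have $q_x(O)=0$ if $\alpha_x<1/2$ and $q_x(O)=1$ if $\alpha_x>1/2$. It follows that $\mathbf EV=b$.

Take logarithms in (7) and then expectations. Since $\psi$ is affine,
$$\ln\Phi=\psi(b)+\mathbf E\ln w(A)+\big[H(A)+\mathbf E\ln\pi(A)\big]+H(S\mid A)-\ln\binom nm.$$
The bracket is nonpositive by Gibbs' inequality. Theorem 4 now gives
$$\ln\Phi\le\big[\psi(b)-\tau(2\theta b)\big]+\big[H(A)+\mathbf E\ln\mathbf p(A)\big].$$
The first bracket is nonpositive because $\tau$ lies above its tangent. The second is nonpositive by Gibbs' inequality again. ∎

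**Remark 9** *For $k\le u/2$, the choice $z=2\theta k$ gives*
$$\Pr\{V\ge k\}\le(|A|+1)^{2dL}\,e^{-\tau(2\theta k)}/\mathbf p(A).$$
*The union bounds of Vapnik (1998), Blum and Langford (2003) and Derbeko et al. (2004) apply to every consistent hypothesis, and so cannot have an exponent better than $\tau(k)$.*

### 4.3 Construction of the Prior

We choose the reference labeling using a small fraction of the labels. The target is then close to $g$, so the factor $(|A|+1)^{2dL}$ is harmless. Moreover, the prior only needs to be large near $g$, and this is where $\Gamma$ enters.

**Theorem 10** *For every $\gamma\in(0,1/4)$ there is a constant $C=C(d,\gamma)$ such that, for all $m\ge2d/\gamma$ and $k\le u/2$,*
$$\delta_1^{\rm tr}(m,u,k)\le C\,\Gamma(m)\exp\big\{-(1-2\gamma)\,\tau\big(2(1-2\gamma)k\big)\big\}.$$

**Proof** Put $\varepsilon=k/u$, $m_0=\lceil\gamma m\rceil$, $m_1=m-m_0\ge(1-2\gamma)m$ and $u_0=\lceil m/\gamma\rceil$. All constants below depend only on $d$ and $\gamma$.

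*Case 1: $u\le u_0$.* Here $n\le3m/\gamma$. Let $S_0$ be a random $m_0$-subset of $S$, so that $S_0$ is uniform in $[n]$. Apply Lemma 6 to the one-inclusion rule with training set $S_0$, test set $\Omega=[n]\setminus S_0$, $j=\lceil m_0/2\rceil$ and $z=0$. The derivative in that lemma is at least $\lfloor m_0/2\rfloor/n\ge\gamma^2/9$, so
$$\mathbf E\,e^{\gamma^2W/9}\le(2e)^d.$$
Round the resulting predictions to a labeling $g$ of $\Omega$. The set $A\subseteq\Omega$ on which the target differs from $g$ satisfies $|A|\le2W$. Every moment of $|A|$ is therefore bounded by a constant.

Given $S_0$ and $g$, the set $S\setminus S_0$ is a uniform $m_1$-subset of $\Omega$. Let $\mathcal F$ be the family of Section 4.2 on $\Omega$. By Lemma 3, it has at most $C_1(b+1)^{d(d+1)}\Gamma(m)$ members of size $b$, for each $b\ge0$. Hence
$$\mathbf p(A)=\frac1{2C_1\,\Gamma(m)\,(|A|+1)^{d(d+1)+2}}$$
has total mass at most one. Apply Theorem 8 with $m_1$ training points, $L=\lceil4/\gamma^2\rceil$ and $z=2\theta\varepsilon u$. Note that $\theta\ge1-\gamma$. Averaging over $S_0$ and $g$, and using the moment bound, we obtain
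$$\mathbf E\,e^{\beta(V/u-\varepsilon)}\le C\,\Gamma(m)\,e^{-\tau_{m_1,u}(2\theta\varepsilon u)}.\tag{8}$$
Here $\beta>0$ does not depend on the full sample or the target. The argument is valid for every real $\varepsilon\in[0,1/2]$. Markov's inequality and (2) complete this case.

*Case 2: $u>u_0$.* We use the averaging argument of Hoeffding (1963). For each set $U$ of $u_0$ test indices, run the algorithm of Case 1 on $S\cup U$ with the same $\varepsilon$, and let $V_U$ be its number of errors. Let $q_i$ be the average of the predictions for $i$ over all $U$ containing $i$. Then $V/u$ is the average of the numbers $V_U/u_0$.

For a random $U$, the set $S$ is a uniform $m$-subset of $S\cup U$. By Jensen's inequality, (8) therefore holds for $V/u$, with $u_0$ in place of $u$ on the right-hand side. Finally, $u_0/(u_0+i)\ge1-\gamma$ for $i\le m$, so a termwise comparison gives
$$\tau_{m_1,u_0}(2\theta\varepsilon u_0)\ge\tau_{m_1,u}\big(2(1-2\gamma)k\big).$$
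We conclude as in Case 1. ∎

**Remark 11** *A transductive learner attains the exponents of Theorem 2 even if it must output a label $q_i\in\{0,1\}$ for each test index. Run a Gibbs algorithm with $k'=\lfloor(1-2\gamma)k\rfloor$. Round the entries within $\gamma$ of 0 or 1, which multiplies their errors by at most $1/(1-\gamma)$. If $V<k'$, then at most $k/\gamma$ entries remain, and $\mathcal H$ labels them in at most $(k/\gamma+1)^d$ ways. By Hoeffding's inequality, some rounding of these entries adds only $O(\sqrt{k\ln k})$ errors for all of these labelings at once. The total is then below $k$. By (3), the loss in the exponent is $O(\gamma\tau(k))$, and $\gamma$ is arbitrary. Copies of a repeated point may receive different labels.*

## 5. Lower Bounds

Throughout this section we work in Setting 2. We use the following consequence of Chebyshev's inequality.

> $(*)$ If $l\le2k$ and a point has mass $(l+k^{2/3})/n$, then with probability at least $1-3k^{-1/3}$ it occurs between $l$ and $l+2k^{2/3}$ times in the full sample.

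### 5.1 Bounds for Transductive Algorithms

**Lemma 12** *If $k\ge216$ and $2k+2k^{2/3}\le u$, then $\delta_2^{\rm tr}\ge\frac14\exp\{-\tau(2k+2k^{2/3})\}$.*

**Proof** Since $|\mathcal H|\ge3$, some two hypotheses agree at a point $x_0$ and differ at a point $x_1$. Give $x_1$ mass $(2k+k^{2/3})/n$, and give the rest to $x_0$. By $(*)$ and (1), with probability at least $\frac12e^{-\tau(2k+2k^{2/3})}$ the point $x_1$ occurs at least $2k$ times, and only in the test set. The two targets then give the same training labels, and their values of $V$ sum to at least $2k$. So $V\ge k$ for at least one of them. ∎

To improve on this we need many pairs of hypotheses, any of which could be the pair that is missed. We show that the labelings counted by $\Gamma$ always supply them.

**Theorem 13** *Along an admissible sequence,*
$$-\ln\delta_2^{\rm tr}\le\max\{\tau(k),\ \tau(2k)-\ln\Gamma(m)\}+o(\tau(k)).$$

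**Proof** Let $Q=\ln(n/u)$ and $t=kQ$. By (1) and $k\le u/2$, we have $t\le\tau(k)\le2t$. Let $N=\lfloor n/(2k)\rfloor\ge1$. Since $m/n\le Q$, we have $m/N\le4t$. Lemma 3(a) and the monotonicity of $\Gamma$ give
$$\ln\Gamma(N)\ge\ln\Gamma(m)-o(t).$$

*Step 1: a regular tree of hypotheses.* Take a set $X$ of at most $N$ points and $\Gamma(N)$ labelings within distance $d$ of a labeling $g$. Fix $x_0\in X$, and keep at least half of the labelings so that all of them agree at $x_0$. Represent them by the subsets of $X\setminus\{x_0\}$ on which they differ from $g$. Keep those of the most frequent size $j\le d$.

Color $X\setminus\{x_0\}$ at random with $j$ colors. A $j$-set receives all the colors with probability $j!/j^j\ge e^{-d}$. So for some coloring, at least $\Gamma(N)/(2(d+1)e^d)$ of our sets can be written as tuples $(v_1,\dots,v_j)$, with $v_i$ of color $i$. (If $j=0$ there is just the empty tuple.) Discard tuples if necessary, so that their number $M$ is at most $\exp\{t-dQ-d\ln(4d)\}$. As $dQ=dt/k=o(t)$, we can keep
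$$\ln M\ge\min\{\ln\Gamma(m),t\}-o(t).$$

Sort the prefixes of length $j-1$ by their numbers of extensions, $n_1\ge n_2\ge\cdots$. Some $r$ satisfies $rn_r\ge M/(1+\ln M)$, since otherwise $\sum_rn_r<M$. Keep the first $r$ prefixes, with $n_r$ extensions each, and apply the same procedure to these prefixes. We end with a tree in which every prefix of length $i-1$ has exactly $B_i$ children. Its number of leaves $B=\prod_iB_i$ lies between $M/(1+\ln M)^d$ and $M$, so
$$\ln B\ge\min\{\ln\Gamma(m),t\}-o(t).\tag{9}$$
We will show that
$$\delta_2^{\rm tr}\ge B\,e^{-\tau(2k)-o(t)}.\tag{10}$$
For $B=1$ this follows from Lemma 12, so assume $B>1$.

*Step 2: the distribution.* Call color $i$ *active* if $B_i\ge2$. For the active colors choose integers $k_i\ge\ln(4dB_i)/Q$ with $\sum_ik_i=k$. This is possible because
$$\sum_{i\text{ active}}\Big\lceil\frac{\ln(4dB_i)}Q\Big\rceil\le d+\frac{\ln M+d\ln(4d)}Q\le k.$$
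Give each point of active color $i$ the mass $(k_i+k^{2/3})/n$. These masses sum to at most $2kN/n\le1$. Give the remaining mass to $x_0$.

Call a point of active color $i$ *hidden* if it occurs at least $k_i$ times in the full sample and never in the training set. All leaves whose active points are hidden give the same training labels.

*Step 3: counting pairs.* Call an ordered pair of leaves $(v,v')$ *separated* if $v_i\ne v_i'$ for every active $i$. The number of separated pairs is at least
$$\prod_{i\text{ active}}B_i(B_i-1)\ge2^{-d}B^2.$$
For such a pair let $E(v,v')$ be the following event: for every active $i$, the hidden points among the children of $(v_1,\dots,v_{i-1})$ and of $(v_1',\dots,v_{i-1}')$ are exactly $v_i$ and $v_i'$.

For large $k$, with probability at least $1/2$ the counts of all active points of $v$ and $v'$ lie in the ranges given by $(*)$. Fix such a full sample, and let $z=2k+4dk^{2/3}$. The training set misses all these points with probability at least $e^{-\tau(z)}$. Given this, any other point of active color $i$ is hidden with probability at most $(u/n)^{k_i}\le1/(4dB_i)$. At most $2B_i$ such points are relevant for color $i$. A union bound gives
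$$\Pr E(v,v')\ge\tfrac14e^{-\tau(z)}.$$

An outcome belongs to at most $2^d$ of these events. Indeed, given the two prefixes, the outcome determines the set $\{v_i,v_i'\}$ at an active color, and there is no choice at an inactive one. The union of the events therefore has probability at least $4^{-d-1}B^2e^{-\tau(z)}$.

Fix the internal randomness of the algorithm. On $E(v,v')$ the algorithm gives the same output for the targets $v$ and $v'$, and these differ on at least $2k$ test indices. So on the union, $V\ge k$ for at least one of the $B$ leaves. Some leaf thus has failure probability at least $4^{-d-1}Be^{-\tau(z)}$. By (3), this proves (10).

*Step 4: conclusion.* If $\ln\Gamma(m)\le t$, the theorem follows from (9) and (10). Otherwise $t<d\ln(m+1)$, and we have $-\ln\delta_2^{\rm tr}\le\tau(2k)-t+o(t)$. It then suffices to show that $\tau(2k)=2t+o(t)$. By (1),
$$\tau(2k)-2t=\sum_{i<2k}\ln\Big(1+\frac{im}{n(u-i)}\Big)\le\frac2c\cdot\frac ku\cdot\frac m{nQ}\cdot t.$$
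Both $k/u$ and $m/(nQ)$ are at most one. If $u\le\sqrt m$, then $Q\to\infty$ and $m/(nQ)\to0$. If $u>\sqrt m$, then $uQ\ge\sqrt m\ln(1+\sqrt m)$, so $k/u=t/(uQ)\to0$. ∎

### 5.2 Bounds for Inductive Algorithms

**Theorem 14** *If the star number is infinite, then $-\ln\delta_2^{\rm ind}\le\tau(k)+o(\tau(k))$ along an admissible sequence.*

**Proof** Take a star with points $v_1,\dots,v_N$ and hypotheses $h_0,\dots,h_N$, where $N>2n^2$. Choose $I\in[N]$ uniformly and let the target be $h_I$. Give $v_I$ mass $(k+k^{2/3})/n$, and spread the rest uniformly over the other points of the star.

Let $E$ be the event that $v_I$ occurs $K\in[k,k+2k^{2/3}]$ times, all in the test set, and that all other draws are distinct. For large $k$,
$$\Pr E\ge\tfrac12e^{-\tau(k+2k^{2/3})}.$$
Condition on $E$, on $K$, on the training sample, on the algorithm's randomness, and on the set $T$ of the $u-K+1$ distinct test points. The training labels are those of $h_0$, so the output $q$ is now fixed. By symmetry, $v_I$ is uniform in $T$.

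Put $r(x)=|q(x)-h_0(x)|$ and $R=\sum_{x\in T}r(x)$. Then
$$V=K+R-(K+1)\,r(v_I).$$
At most $K$ points of $T$ satisfy $r(x)>R/(K+1)$. Hence $V\ge K\ge k$ with conditional probability at least $1-K/(u-K+1)$, which is at least $c$ for large $k$. The claim follows from (3). ∎

**Proof of Theorem 2:** Part (a) follows from Corollary 7 and Lemma 12. The inductive formula in (b) follows from Corollary 7 and Theorem 14. For transduction, Corollary 7 gives the exponent $\tau(k)$. Theorem 10 and (3), with $\gamma$ arbitrarily small, give the exponent $\tau(2k)-\ln\Gamma(m)$. Theorem 13 shows that the larger of the two is optimal. ∎

## 6. Sample Complexity and Specific Classes

### 6.1 Sample Complexity

Let $m^{\rm tr}(\varepsilon,\delta)$ be the least $m$ such that $\delta^{\rm tr}_\sigma(m,u,\lceil\varepsilon u\rceil)\le\delta$ for all sufficiently large $u$. Define $m^{\rm ind}$ similarly. Put $\lambda_1=-\ln(1-\varepsilon)$ and $\lambda_2=-\ln(1-2\varepsilon)$.

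**Corollary 15** *Fix $\mathcal H$ and $c>0$, and let $\delta\to0$. The following hold in both settings, uniformly in $0<\varepsilon\le1/2-c$. If the star number is finite, then $m^{\rm ind}\sim m^{\rm tr}\sim\ln(1/\delta)/\lambda_2$. If it is infinite, then*
$$m^{\rm ind}\sim\frac{\ln(1/\delta)}{\lambda_1},\qquad m^{\rm tr}\sim\min\Big\{\frac{\ln(1/\delta)}{\lambda_1},\ \frac{\ln\Gamma(\lceil1/\varepsilon\rceil)+\ln(1/\delta)}{\lambda_2}\Big\}.$$

**Proof** As $u\to\infty$ we have $\tau(k)\to m\lambda_1$ and $\tau(2k)\to m\lambda_2$, and both limits are of order $m\varepsilon$. By Lemma 12, the failure probability stays bounded away from zero while $m\varepsilon$ is bounded. So only the range $m\varepsilon\to\infty$ matters.

Theorem 2 holds along every admissible sequence, so its error term is uniformly $o(m\varepsilon)$ in this range. By Lemma 3(a), $\ln\Gamma(m)=\ln\Gamma(\lceil1/\varepsilon\rceil)+O(\ln(m\varepsilon))$. After this substitution, each exponent increases in $m$ with slope at least $\varepsilon$. Equating it to $\ln(1/\delta)$ therefore determines $m$ up to a factor $1+o(1)$. ∎

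For a class with infinite star number and fixed $\varepsilon$, the ratio $m^{\rm ind}/m^{\rm tr}$ thus tends to $\lambda_2/\lambda_1$ as $\delta\to0$. This limit exceeds 2, and it grows without bound as $\varepsilon\to1/2$.

### 6.2 Linear Classifiers

We use the following result of Clarkson and Shor (1989). For fixed $D$ and $b$, a set of $N$ points in $\mathbb R^D$ has $O(N^{\lfloor D/2\rfloor})$ subsets of size at most $b$ that can be cut off by a hyperplane.

**Corollary 16** *Let $\mathcal H$ be the class of halfspaces in $\mathbb R^D$, $D\ge2$. Fix $\beta>0$, and let $\delta=\varepsilon^\beta$ with $\varepsilon\to0$. Then*
$$m^{\rm ind}\sim\beta\,\frac{\ln(1/\varepsilon)}\varepsilon,\qquad m^{\rm tr}\sim\min\Big\{\beta,\ \frac{\beta+\lfloor D/2\rfloor}2\Big\}\frac{\ln(1/\varepsilon)}\varepsilon .$$

**Proof** Take $N$ points on the moment curve $(y,y^2,\dots,y^D)$. Any set of at most $\lfloor D/2\rfloor$ of them, with parameters $y_i$, is cut off by the inequality $\prod_i(y-y_i)^2<\eta$ for small $\eta>0$. So the star number is infinite and $\Gamma(N)=\Omega(N^{\lfloor D/2\rfloor})$.

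Conversely, the labelings counted by $\Gamma(N)$ lie within distance $2d$ of any one of them. Write that one as the sign of $\langle w_0,(x,1)\rangle$, with no sample point on the boundary. Map each point $x$ to $\tilde x=(x,1)/\langle w_0,(x,1)\rangle$. The images lie in a $D$-dimensional affine space. A classifier $w$ with no sample point on its boundary disagrees with $w_0$ at $x$ exactly when $\langle w,\tilde x\rangle<0$. The Clarkson–Shor bound gives $\Gamma(N)=O(N^{\lfloor D/2\rfloor})$. Now apply Corollary 15. ∎

The threshold $\lfloor D/2\rfloor$ is not the VC dimension, which is $D+1$. For the indicators of sets of size at most $d$ in an infinite domain, $\Gamma(N)=\Theta(N^d)$, and the threshold is $\delta=\varepsilon^d$. No class of VC dimension $d$ has a later threshold.

**Remark 17** *For halfspaces the separation does not rely on repeated points. In the proof of Theorem 14, replace the points of the star by small disjoint balls on which $h_0,\dots,h_N$ are constant, and assume $k\le u/4$. Let $R'$ be the sum of $r$ over the $u-K$ test points outside ball $I$. Each test point $x$ in ball $I$ is exchangeable with those points, so $r(x)/(r(x)+R')$ has conditional mean at most $1/(u-K+1)$, with $0/0=0$. If $V<K$, these $K$ ratios sum to more than $1/2$. By Markov's inequality this has probability at most $2/3+o(1)$. The inductive lower bound therefore holds for distributions with a density. For these, the labels of Remark 11 form an ordinary deterministic classifier.*

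## 7. Concluding Remarks

We determined the optimal error exponents of transduction and induction for every VC class in the realizable case. Seeing the test points improves the exponent exactly when the star number is infinite and the required confidence lies beyond the threshold set by $\Gamma$. At this level of precision, this answers two questions of Derbeko et al. (2004): it gives the relation between the two modes of learning, and it shows that Setting 2 admits nothing better than Setting 1.

The results are asymptotic, for a fixed class and a vanishing failure probability. We end with some questions that they leave open.

1. At a fixed confidence level, or for the expected error, the terms hidden in $o(\tau(k))$ dominate. For which classes does transduction improve the leading constant there?

2. Suppose that the best hypothesis makes a number of errors comparable to $k$. Do the star number and $\Gamma$ still determine the exponents?

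3. The algorithm of Theorem 8 solves a convex program of exponential size, and the constant $C(d,\gamma)$ is large. Is there an efficient algorithm for linear classifiers with the same exponent?

4. Our algorithms are tuned to $k$. Can a single transductive algorithm attain the optimal exponent for all $k$ simultaneously?
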